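# SHORT PROOFS FOR GHOST DIRECTIONS AND FIBER CONNECTIVITY IN SHALLOW RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parameters with which a shallow rectified linear unit (ReLU) network fits a finite dataset may fall into several path components. The main result of Anonymous (2026) describes them in three parts: a classification of ghost directions at one activation wall, a global obstruction to exact-fit paths, and a finite graph that computes the components by linear feasibility. We give a simpler proof of all three parts under the original hypotheses. Each branch at a wall is spanned by the wall-image closure and one activation mask, which gives the classification. Two signed cells intersect in the face named by the average of their labels, so one lemma supplies the vertex tests, the edge tests, and the connectivity of the pieces. The obstruction follows by forgetting signs, with no semialgebraic geometry. We also shorten the proof that the intersection lattice is generically constant.

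## 1 INTRODUCTION

A ReLU network that interpolates its training data can usually be deformed without changing any prediction, but such deformations need not reach every other interpolator. For a batch $X=(x_1,\dots,x_n)$, consider the evaluation map

$$E_X:\theta\longmapsto(f_\theta(x_1),\dots,f_\theta(x_n)).$$

The problem is to find the path components of the fiber $\mathcal F_y=E_X^{-1}(y)$ for a network with one hidden layer of prescribed width.

Anonymous (2026), which we call the source paper, solves this problem with its Theorem 6. Its Theorems 3 and 4 explain how activation walls block paths. We take these three theorems, which together form its first contribution, as its main result. They are proved separately there. The obstruction relies on semialgebraic paths and cell decomposition, while the component theorem builds rescaling paths and verifies a second linear system for edges.

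We reverse the order of the two global results and remove several constructions.

1. **One wall.** Splitting off the hidden bias writes each adjacent branch as the wall-image closure plus the span of its mask (Lemma 1). The ghost classification, including width one, can be read from this formula (Theorem 2).
2. **Exact components.** The intersection of two signed cells is described by their midpoint label. One lemma on a single label then gives the component graph (Theorem 4).
3. **The obstruction.** Every edge of that graph can be replaced by a walk of single sign flips (Lemma 5). Dropping the output-weight signs gives the wall obstruction (Theorem 6).

Section 4 adds a short proof of generic lattice constancy. We do not revisit the source paper's multiplicity stratification or its computer-assisted six-point classification.

**Implications.** The connectivity theory needs only linear algebra, convexity, and the connectedness of an interval. For distinct inputs, the proof also shows that only single-flip edges have to be tested.

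## 2 BACKGROUND

### 2.1 Activation cells and branches

Fix $n,d,m\ge1$ and $X\in(\mathbb R^d)^n$. Inputs may repeat unless we say otherwise. Let $\widetilde X$ be the matrix with rows $\widetilde x_i^\top=(x_i^\top,1)$. A parameter $\theta=(\beta_0,(\alpha_j,u_j)_{j=1}^m)$, with $\beta_0,\alpha_j\in\mathbb R$ and $u_j\in\mathbb R^{d+1}$, has output

$$E_X(\theta)=\beta_0\mathbf 1_n+\sum_{j=1}^m\alpha_j\operatorname{ReLU}(\widetilde Xu_j).$$

The bias direction $e=(0,\dots,0,1)^\top$ satisfies $\widetilde Xe=\mathbf 1_n$.

A mask $s\in\{0,1\}^n$ is *realizable* if the open cone $C_s=\{u:(2s_i-1)\widetilde x_i^\top u>0\text{ for all }i\}$ is nonempty. These masks form the set $\mathcal A(X)$. A *label* is a tuple $a=(s^{(1)},\dots,s^{(m)})\in\mathcal A(X)^m$. With $D_s=\operatorname{diag}(s)$, its *cell* and its *branch* are

$$C_a=\{\theta:u_j\in C_{s^{(j)}}\text{ for all }j\},\qquad V_a=\mathbb R\mathbf 1_n+\sum_j\operatorname{im}(D_{s^{(j)}}\widetilde X).$$

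For closed cones we also allow the mask entry $\tfrac12$. Given $s\in\{0,\tfrac12,1\}^n$, put

$$K_s=\{u:\widetilde x_i^\top u\in(2s_i-1)\,\mathbb R_{\ge0}\text{ for all }i\}.$$

The entries $0,\tfrac12,1$ thus require a preactivation that is nonpositive, zero, or nonnegative, respectively. In all three cases ReLU acts as multiplication by $s_i$. Hence

$$E_X(\theta)=\beta_0\mathbf 1_n+\sum_j\alpha_jD_{s^{(j)}}\widetilde Xu_j\qquad\text{whenever }u_j\in K_{s^{(j)}}\text{ for all }j.\tag{1}$$

### 2.2 Related work

**Signed cells and convexity.** Safran & Shamir (2016, Lemma 1) divide parameter space by activation patterns and output-weight signs. They show that a convex loss has connected sublevel sets on each closed region. Apart from the source paper, this is the closest predecessor of our Lemma 3, which we prove directly. Absorbing output weights into hidden vectors also underlies convex formulations of training (Pilanci & Ergen, 2020; Wang et al., 2022) and their application to connectivity (Kim et al., 2025).

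**Chambers and single flips.** Any two chambers of a hyperplane arrangement can be joined by crossing, one at a time, only the hyperplanes that separate them. This is a classical property of tope graphs (Björner et al., 1999, Section 4.2). Lemma 5 is an instance, and we include the usual line-segment proof.

**Relation to prior work.** The statements of Theorems 2, 4, 6, and 7 and both examples come from the source paper. We know of no other proofs of these theorems. We keep its signed cover, its move for a neuron with zero output weight, and its standard arguments on Zariski density, closed covers, and detecting inclusion by dimension. All of these are proved below, and none of its results is assumed. The table lists what changes.

| Source theorem | Steps removed | Replacement |
|---|---|---|
| 3 (ghosts) | Quotient spaces; coefficient calculations at width one | $V_a=G_{a,b}+\mathbb Rs$ |
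| 4 (obstruction) | Semialgebraic path selection; cell decomposition; tracking faces along a path | Forgetting signs along a single-flip walk |
| 6 (components) | A second system for edges, checked in both directions; rescaling paths to canonical lifts | Midpoint labels; one continuous image of a convex set |
| 8 (lattices) | Matching matrices; the intersection–rank identity; selection of minors | Gaussian elimination on indeterminates |

## 3 GHOST DIRECTIONS AND FIBER COMPONENTS

We begin with one wall, then compute the components of the whole fiber, and finally deduce the wall obstruction.

### 3.1 Ghost directions from activation masks

Let labels $a$ and $b$ differ only at sample $i$ of neuron $j$, and call that neuron's two masks $s$ and $t$. Their *true wall* $H_{a,b}$ consists of the parameters with $\widetilde x_i^\top u_j=0$ whose other preactivations have the strict signs common to $a$ and $b$. It is nonempty, since any segment from $C_a$ to $C_b$ meets it. Define

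$$G_{a,b}=\overline{E_X(H_{a,b})}^{\mathrm{Zar}},\qquad U=\mathbb R\mathbf 1_n+\sum_{k\ne j}\operatorname{im}(D_{s^{(k)}}\widetilde X),\qquad N=\ker\widetilde x_i^\top.$$

The *ghost directions* are the vectors of $(V_a\cap V_b)\setminus G_{a,b}$. Write $\gamma=\dim(V_a\cap V_b)-\dim G_{a,b}$.

**Lemma 1 (Mask decomposition).** *At every true wall,*

$$G_{a,b}=U+D_s\widetilde XN,\qquad V_a=G_{a,b}+\mathbb Rs,\qquad V_b=G_{a,b}+\mathbb Rt.$$

Ghosts are therefore determined by the position of two binary vectors relative to $G_{a,b}$.

**Theorem 2 (Ghost classification; source Theorem 3).** *Every true wall has $\gamma\in\{0,1\}$, and $\gamma=1$ if and only if $V_a=V_b\supsetneq G_{a,b}$. If $U=\mathbb R\mathbf 1_n$, in particular if $m=1$, then $V_a\cap V_b=G_{a,b}$. A ghost thus requires a contribution from the other neurons.*

Appendix A proves both statements.

**The five-point example.** Let $X=(0,1,2,3,4)$, $a=(11100,00111)$, and $b=(11110,00111)$. The first formula of Lemma 1 gives $G_{a,b}=\ker q^\top$ for $q=(-1,1,1,-2,1)^\top$. Since $q^\top s=1$ and $q^\top t=-1$, both branches are $\mathbb R^5$, and each mask is itself a ghost direction.

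### 3.2 Exact components from one feasibility test

A *signed label* is a pair $\sigma=(a,\varepsilon)\in\mathcal A(X)^m\times\{-1,1\}^m$. An *extended label* is any pair with mask entries in $\{0,\tfrac12,1\}$ and $\varepsilon\in\{-1,0,1\}^m$. Each extended label has a closed cone, a *piece* of the fiber, and a polyhedron:

$$Q_\sigma=\{\theta:\alpha_j\in\varepsilon_j\mathbb R_{\ge0},\ u_j\in K_{s^{(j)}}\text{ for all }j\},\qquad\mathcal F_{\sigma,y}=\mathcal F_y\cap Q_\sigma,$$

$$\mathcal P_\sigma(y)=\Big\{(\beta_0,v):v_j\in K_{s^{(j)}}\text{ for all }j,\ \ \beta_0\mathbf 1_n+\sum_j\varepsilon_jD_{s^{(j)}}\widetilde Xv_j=y\Big\}.$$

For signed labels, the pieces and polyhedra are those of the source paper. The half-lines $\mathbb R_{\ge0}$ and $-\mathbb R_{\ge0}$ meet in $0\cdot\mathbb R_{\ge0}$, so any two signed labels satisfy

$$\mathcal F_{\sigma,y}\cap\mathcal F_{\tau,y}=\mathcal F_{(\sigma+\tau)/2,\;y},\tag{2}$$

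where the average is taken entrywise. It is therefore enough to understand a single piece.

**Lemma 3 (One piece).** *For every extended label $\sigma$, the piece $\mathcal F_{\sigma,y}$ is nonempty if and only if $\mathcal P_\sigma(y)$ is nonempty. In that case the piece is path connected.*

The vertices of the graph $\Gamma_\pm(y)$ are the signed labels with nonempty pieces. Two vertices are adjacent when their pieces meet.

**Theorem 4 (Exact components; source Theorem 6).** *Let $X$ be any finite real batch, with repeated or dependent inputs allowed. Let $y\in\mathbb R^n$ and $m\ge1$.*

1. *A signed label $\sigma$ is a vertex exactly when $\mathcal P_\sigma(y)$ is feasible, and its piece is then path connected.*
2. *Distinct vertices $\sigma,\tau$ are adjacent exactly when $\mathcal P_{(\sigma+\tau)/2}(y)$ is feasible.*
3. *Sending a graph component to the union of its pieces is a bijection $\pi_0(\Gamma_\pm(y))\to\pi_0(\mathcal F_y)$. In particular, the graph is empty exactly when the fiber is.*
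4. *For rational $X$ and $y$, the graph can be computed by exact rational linear feasibility.*

Here $\pi_0$ denotes path components, and neurons remain ordered. Appendix B.1 contains the proofs.

**The two-sample example.** For $X=(0,1)$, $y=(0,1)$, and $m=1$, the vertices are $(01,+)$, $(11,+)$, $(11,-)$, and $(10,-)$. The midpoint system of the first two is solved by $\beta_0=0$, $v=(1,0)$. That of the last two is solved by $\beta_0=1$, $v=(-1,1)$. A pair with opposite signs has midpoint sign $0$, which leaves the impossible equation $\beta_0\mathbf 1_2=y$. The fiber has two components.

### 3.3 From exact components to wall obstructions

Call two signed labels a *single flip* apart if they differ in one mask entry or one output-weight sign and agree elsewhere.

**Lemma 5 (Single flips).** *Assume the inputs are distinct, and let $\theta\in Q_\sigma\cap Q_\tau$ for signed labels $\sigma,\tau$. Then a sequence of single flips leads from $\sigma$ to $\tau$ through signed labels whose cones all contain $\theta$.*

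For distinct inputs, the single-flip edges of $\Gamma_\pm(y)$ therefore determine its components. With $M=(2|\mathcal A(X)|)^m$ signed labels, at most $Mm(n+1)/2$ edge tests are needed, in place of the source paper's bound $\binom M2$.

The *wall-closure graph* $\Gamma_G(y)$ has a vertex for each label $a$ with $y\in V_a$. It joins $a$ and $b$ when they differ in one entry and $y\in G_{a,b}$.

**Theorem 6 (Wall obstruction; source Theorem 4).** *Assume the inputs are distinct. If a continuous path in $\mathcal F_y$ joins $\theta_0\in C_{a_0}$ to $\theta_1\in C_{a_1}$, then $a_0$ and $a_1$ lie in the same component of $\Gamma_G(y)$.*

Only continuity is required of the path. It may run along walls or meet several at once. Identifying labels under neuron permutations sends walks to walks, so the conclusion also holds in the quotient graph. Appendix B.2 gives the proofs.

## 4 GENERIC INTERSECTION LATTICES

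We now let the inputs vary, with $n\ge d+1$. A realizable uniform chirotope $\chi$ prescribes a nonzero sign for every maximal minor of $\widetilde X$, in such a way that the open set $\mathcal R_\chi$ of batches with these signs is nonempty. As in the source paper, the statement uses a standard fact: all batches in $\mathcal R_\chi$ have the same realizable masks, because a chirotope determines its oriented matroid (Björner et al., 1999, Chapter 3). The set of labels is thus fixed.

Let $\Lambda_X$ consist of all intersections of inclusion-maximal branches, including the empty intersection $\mathbb R^n$. Order it by inclusion and label its elements by dimension.

**Theorem 7 (Generic constancy; source Theorem 8).** *For fixed $n,d,m,\chi$, there is a nonzero real polynomial $\Delta$ such that any $X,Y\in\mathcal R_\chi$ with $\Delta(X)\Delta(Y)\ne0$ satisfy the following.*

1. *The dimension-labeled posets $\Lambda_X$ and $\Lambda_Y$ are isomorphic by a map that matches maximal branches with the same labels.*
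2. *All labeled branches, maximal or not, have the same dimensions, equalities, inclusions, and maximality at $X$ and $Y$.*
3. *Restricting Hamming-one adjacency to the labels of maximal branches, and merging labels with equal branches, gives the same graph at $X$ and $Y$.*

*The set $\{\Delta\ne0\}$ is open and dense in $\mathcal R_\chi$, and its complement has Lebesgue measure zero.*

Appendix C proves this by the familiar principle that a finite computation over a function field remains valid at a generic point.

## 5 CONCLUSION

The local theory of ghost directions reduces to the formula $V_a=G_{a,b}+\mathbb Rs$. The global theory reduces to one lemma about a piece of the fiber, applied to signed labels and their midpoints. Single flips connect the two and make the wall obstruction a consequence of the component theorem. All statements keep their original generality.

## REPRODUCIBILITY STATEMENT

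The appendices contain complete proofs, and none depends on a computer calculation.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been checked in a proof assistant.

## A PROOFS FOR WALL GEOMETRY

*Proof of Lemma 1.* Put $W=U+D_s\widetilde XN$. By Eq. (1), $E_X(H_{a,b})\subseteq W$. With every $\alpha_k=1$ and with $u_j$ restricted to $N$, the right side of Eq. (1) is a linear map onto $W$. It agrees with $E_X$ on the nonempty open subset of its domain cut out by $H_{a,b}$. A polynomial vanishing on $E_X(H_{a,b})$ therefore pulls back to the zero polynomial, so it vanishes on $W$. Thus $G_{a,b}=W$.

Since $\widetilde x_i^\top e=1$, we have $\mathbb R^{d+1}=N\oplus\mathbb Re$. Since $D_s\widetilde Xe=s$, this gives $V_a=W+\mathbb Rs$. Exchanging $a$ and $b$ gives the formula for $V_b$. □

*Proof of Theorem 2.* By Lemma 1, $G_{a,b}$ has codimension at most one in each branch. Hence $\gamma\in\{0,1\}$, and $V_a\cap V_b$ is larger than $G_{a,b}$ exactly when $V_a=V_b\supsetneq G_{a,b}$.

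Now let $U=\mathbb R\mathbf 1_n$, and name the sides so that $s_i=0$ and $t_i=1$. If $t=\mathbf 1_n$, then $t\in G_{a,b}$ and $V_b=G_{a,b}$. Otherwise $s_k=t_k=0$ for some $k$. Every vector of $V_a$ then has equal entries at $i$ and $k$, whereas $t\in V_b$ does not, so $V_a\ne V_b$. In both cases $\gamma=0$. □

## B PROOFS FOR FIBER CONNECTIVITY

### B.1 Pieces and components

*Proof of Lemma 3.* Let $\mathcal F^\circ$ be the set of points of $\mathcal F_{\sigma,y}$ at which each $\alpha_j$ equals $\varepsilon_j\rho_j$ for some $\rho_j>0$. Substituting $v_j=\rho_ju_j$ in Eq. (1) shows that $\mathcal F^\circ$ is the image of the convex set $\mathcal P_\sigma(y)\times(0,\infty)^m$ under the continuous map

$$(\beta_0,v,\rho)\longmapsto\big(\beta_0,(\varepsilon_j\rho_j,\ v_j/\rho_j)_{j=1}^m\big).$$

Every point of $\mathcal F_{\sigma,y}$ can be joined to $\mathcal F^\circ$ inside the piece. Indeed, move each neuron with $\alpha_j=0$ along the segments

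$$(0,u_j)\to(0,0)\to(\varepsilon_j,0).$$

Its contribution stays zero, and the parameter stays in $Q_\sigma$. Both claims follow. □

*Proof of Theorem 4.* Parts 1 and 2 are Lemma 3, applied to $\sigma$ and, by Eq. (2), to $(\sigma+\tau)/2$.

The pieces of signed labels are closed, and they cover $\mathcal F_y$. To see the latter, given $u$, let $s$ mark the samples with $\widetilde x_i^\top u>0$. Then $u\in K_s$, and $u-\delta e\in C_s$ for small $\delta>0$, so $s$ is realizable.

For each graph component, the union of its pieces is path connected by part 1. These finitely many unions are closed and pairwise disjoint. Since $[0,1]$ is connected, a path in $\mathcal F_y$ stays in one of them. This proves part 3.

By scaling, a mask $s$ is realizable exactly when the inequalities $(2s_i-1)\widetilde x_i^\top u\ge1$ have a common solution. These systems and those of parts 1 and 2 are finite in number, and they are rational when $X$ and $y$ are. This proves part 4. □

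### B.2 Single flips and the wall obstruction

*Proof of Lemma 5.* A signed label assigns a sign to each of the linear forms $\alpha_j$ and $\widetilde x_i^\top u_j$ on parameter space. No two of these forms are proportional, because the $\widetilde x_i$ are distinct and have last coordinate one.

Choose parameters $p$ and $q$ that have strictly the signs of $\sigma$ and $\tau$, respectively. As $\ell$ ranges over the forms, the normalized forms $\ell/\ell(p)$ are distinct. After moving $q$ slightly off finitely many hyperplanes, the numbers $\ell(q)/\ell(p)$ are distinct too.

A form vanishes at $(1-\lambda)p+\lambda q$ only when $\ell(q)/\ell(p)=1-1/\lambda$. Along the segment from $p$ to $q$, signs therefore change one at a time, and signs shared by $\sigma$ and $\tau$ never change. Each label encountered is realized by a point of the segment and takes each entry from $\sigma$ or $\tau$. Since $\theta$ satisfies the weak inequalities of both, it lies in that label's cone. □

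*Proof of Theorem 6.* Extend $a_0$ and $a_1$ to signed labels whose pieces contain $\theta_0$ and $\theta_1$. By Theorem 4 and Lemma 5, a walk of single flips joins them in $\Gamma_\pm(y)$. Now forget the output-weight signs.

Every label $a$ on the walk has $y\in V_a$ by Eq. (1). A flip of $\varepsilon_j$ leaves $a$ unchanged. If a step from $a$ to $b$ flips sample $i$ of neuron $j$, a common point of the two pieces has $u_j\in\ker\widetilde x_i^\top$. Eq. (1) and Lemma 1 then give $y\in G_{a,b}$. We obtain a walk from $a_0$ to $a_1$ in $\Gamma_G(y)$. □

## C PROOF FOR INTERSECTION LATTICES

*Proof of Theorem 7.* For a set $J$ of labels, put $I_J(X)=\bigcap_{a\in J}V_a(X)$, with $I_\varnothing(X)=\mathbb R^n$. Each branch has spanning vectors whose entries are polynomials in $X$. Gaussian elimination converts these vectors into linear equations for the branch. A second elimination on the combined equations finds $\dim I_J$. Doing this for every $J$ takes finitely many field operations and tests for zero.

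Run this computation with the coordinates of $X$ as indeterminates. Let $\Delta$ be the product of the numerators and denominators of all nonzero rational functions that occur. Evaluation at a batch with $\Delta(X)\ne0$ respects every operation and the outcome of every test. Thus each $\dim I_J(X)$ has the same value at all such batches.

These dimensions determine inclusion, since

$$I_J\subseteq I_{J'}\iff\dim I_J=\dim I_{J\cup J'}.$$

Hence $I_J(X)\mapsto I_J(Y)$ is a well-defined poset isomorphism that preserves dimension. Taking singletons gives part 2. Restricting to sets of labels of maximal branches gives part 1. The graph in part 3 depends only on the labels and the data in part 2. Finally, the zero set of a nonzero polynomial is closed and has measure zero, so its complement in the open set $\mathcal R_\chi$ is open and dense. □
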